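# Bounded Sublevel Sets and the Communication Complexity of FedAvg(LoRA): From $\epsilon^{-4}/\log(1/\epsilon)$ to $\epsilon^{-6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAvg(LoRA) takes local gradient steps on two low-rank factors and averages each factor. With at least two local steps, its worst-case communication complexity on smooth heterogeneous losses was recently shown to be $\Theta(\epsilon^{-6})$. The known hard instance sends the weights to distance of order $\epsilon^{-2}$. We determine how far the bound improves when the loss has a sublevel set of radius $D$ around the initial weights. For full participation, exact gradients, bounded heterogeneity, stepsizes in $(0,1]$ and any fixed rank $r\ge2$, the complexity is

$$\Theta\!\left(\frac{\epsilon^{-4}}{\log\left(1+\epsilon^{-1}D^{-3/2}\right)}\right)$$

for every $D$ between an absolute constant and $\epsilon^{-2}$. At constant $D$ this is $\Theta(\epsilon^{-4}/\log(1/\epsilon))$. It is polynomially worse than the $O(\epsilon^{-3})$ complexity available with bounded factors, because client drift drives the two factors out of balance. The lower bound holds on a single instance for all schedules, with constants independent of the number of local steps. The instance has dimension polynomial in $1/\epsilon$, and its two client losses differ by a linear function. For rank one we prove the same law up to a factor $O(\log^2(1/\epsilon))$.

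## 1 Introduction

LoRA (Hu et al., 2022) writes a weight update as $X=BA$ and trains the two factors. Combined with FedAvg (McMahan et al., 2017), it gives *FedAvg(LoRA)*. The curvature of the factored objective grows with the factor norms, so many analyses assume that these norms stay bounded (Chen et al., 2025; Zhang et al., 2026).

Anonymous (2027) removed this assumption. They proved that FedAvg(LoRA) with $K\ge2$ local steps needs $\Theta(\epsilon^{-6})$ rounds to find an $\epsilon$-stationary point. FedAvg on a smooth objective with exact gradients needs only $O(\epsilon^{-3})$ (Koloskova et al., 2020).

In their hard instance the factors grow because the weights do. The loss decreases along a path that takes $\|BA\|_F$ to order $\epsilon^{-2}$. A fixed coercive loss has no such path, and one might expect the exponent $3$ to return. This leads to the question studied here: *how many rounds does FedAvg(LoRA) need when the loss confines the weights to a ball of radius $D$?*

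The exponent $3$ does not return. Bounding $BA$ leaves the imbalance $B^\top B-AA^\top$ free. Gradient flow conserves the imbalance, but a round of heterogeneous local training with total stepsize $\gamma$ can multiply it by $1+c\gamma^2$. Reaching stationarity can require $\sum_t\gamma_t\gtrsim\epsilon^{-2}$. Doing so in $T$ rounds of small steps then inflates the factors by $\exp(c\epsilon^{-4}/T)$, and the larger factors amplify client drift. We show that this effect and the growth of the weights together determine the worst case.

| Radius | Worst-case rounds, rank $r\ge2$ |
|---|---|
| $D$ a sufficiently large constant | $\Theta(\epsilon^{-4}/\log(1/\epsilon))$ |
| $D=\epsilon^{-2/3}$ | $\Theta(\epsilon^{-4})$ |
| $\epsilon^{-2/3}\le D\le\epsilon^{-2}$ | $\Theta(D^{3/2}\epsilon^{-3})$ |
| $D\ge\epsilon^{-2}$ | $\Theta(\epsilon^{-6})$ |

The upper bound in the last row is due to Anonymous (2027).

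**Contributions.** All results concern full participation, exact gradients, smooth losses and bounded heterogeneity.

- **Upper bound.** A constant stepsize reaches $\epsilon$-stationarity in $O(\epsilon^{-4}/\log(1+\epsilon^{-1}D^{-3/2}))$ rounds.
- **Matching lower bound.** For $r\ge2$ and $D$ between an absolute constant and $\epsilon^{-2}$, no choice of stepsizes $\eta_t\in(0,1]$ and local-step counts $K_t\ge2$ improves this by more than a constant. For $r=1$ we lose at most two logarithms.
- **The cost of imbalance.** If the server refactors the product whenever the factors become large, $O(D^{3/2}\epsilon^{-3})$ rounds suffice. At constant $D$, this operation leaves the model unchanged and still beats every schedule for the original method by a polynomial factor in the worst case.

## 2 Related Work

**Federated LoRA convergence theory.** The closest work is Anonymous (2027). Its lower bound is $\Omega(K^{-6}\epsilon^{-6})$ for fixed $K$ and $\eta_t\in(0,1]$, on a $2\times2$ rank-one instance with unbounded sublevel sets. We use its one-round estimates in our upper bound. We also borrow its idea of two mirror-image clients whose transverse displacement cancels forward progress. That paper bounds the imbalance from above as a technical step, whereas our argument forces it to grow. At $D=\epsilon^{-2}$, we recover the exponent $6$ without the factor $K^{-6}$, at the price of a larger dimension.

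**Factor imbalance.** Conservation of the imbalance under gradient flow is well known (Arora et al., 2018; Du et al., 2018). Refactoring LoRA at a fixed product was proposed by Zhang et al. (2025) and Castin et al. (2026), and we claim no novelty for that operation. Lim et al. (2025) derive an approximate modified loss for FedAvg that rewards dispersion of the client gradients. The growth we exploit can be read as an instance of that effect, although our estimates use no small-step approximation.

**Lower bounds.** Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for Local SGD on smooth convex objectives. The last covers clients with equal Hessians. Our construction adapts the nonconvex chain of Carmon et al. (2020). Smoothly selecting the last active coordinate of a chain is an idea of Arjevani et al. (2023), which we implement with a different selector. A standard chain permits one new coordinate per gradient step. Ours requires many rounds per coordinate, however many local steps a round contains.

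## 3 Problem Setup

**Federated objective.** We follow the notation of Anonymous (2027). Client $i$ has weight $p_i>0$ and loss $F_i:\mathbb R^{m\times n}\to\mathbb R$. Let $\sum_ip_i=1$, $F=\sum_ip_iF_i$ and $p_{\min}=\min_ip_i$. Norms are Euclidean or Frobenius, except that Hessians are measured in operator norm.

**LoRA parameterization.** For $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, set

$$V=[B;A^\top],\qquad J_i(V)=F_i(BA),\qquad J(V)=F(BA).$$

A point is *$\epsilon$-stationary* if $\|\nabla J(V)\|\le\epsilon$. Communication complexity counts rounds until some server iterate is $\epsilon$-stationary.

**Assumption 3.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, with $L\ge1$.

**Assumption 3.2 (Lower bound).** $F\ge F_\star>-\infty$. We write $\Delta_0=J(V^0)-F_\star$.

**Assumption 3.3 (Heterogeneity).** $\sum_ip_i\|\nabla F_i(X)-\nabla F(X)\|^2\le\zeta^2$ for all $X$.

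**Assumption 3.4 (Sublevel radius).** For some $D\ge1$, every $X$ with $F(X)\le J(V^0)+1$ satisfies $\|X\|\le D$.

Only the last assumption is additional to those of Anonymous (2027). It concerns the loss and the initial weights, and every coercive loss satisfies it for some $D$.

**FedAvg(LoRA).** A *schedule* is a sequence $(\eta_t,K_t)_{t\ge0}$. Round $t$ computes

$$V^t_{i,0}=V^t,\qquad V^t_{i,e+1}=V^t_{i,e}-\eta_t\nabla J_i(V^t_{i,e}),\qquad V^{t+1}=\sum_ip_iV^t_{i,K_t}.$$

We put $\gamma_t=K_t\eta_t$ and

$$\mathcal T(\epsilon,D)=\frac{\epsilon^{-4}}{\log(1+w)},\qquad w=\epsilon^{-1}D^{-3/2}.$$

## 4 Convergence of FedAvg(LoRA)

### 4.1 Upper Bound

**Theorem 4.1 (Upper bound).** *Under Assumptions 3.1–3.4, there are $c_*,C_*>0$, depending only on $r$ and on upper bounds for $L,\zeta,1/p_{\min},\Delta_0,\|V^0\|$, with the following property. For every $K\ge1$ and $\epsilon\in(0,1]$, FedAvg(LoRA) with*

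$$\eta=\frac{c_*\,\epsilon^2\log(1+w)}{K}$$

*reaches an $\epsilon$-stationary iterate within $C_*\mathcal T(\epsilon,D)$ rounds.*

The proof, in Appendix B, allows the squared factor norm to reach order $D(1+w)^{1/3}$. At constant $D$, tolerating this growth gains the logarithm.

### 4.2 Lower Bound

**Theorem 4.2 (Matching lower bound).** *There are absolute constants $c_0,C_0,D_0,\epsilon_0>0$ such that the following holds. Let $n\ge r\ge2$, $0<\epsilon\le\epsilon_0$ and $D_0\le D\le\epsilon^{-2}$. There is an instance with two equally weighted clients and $m=O(\epsilon^{-4}+r)$ such that:*

1. *Assumptions 3.1–3.4 hold with $L,\zeta,\Delta_0,\|V^0\|\le C_0$ and $B^0=0$.*
2. *The global loss is coercive, and the client losses differ by a linear function.*
3. *For every schedule with $0<\eta_t\le1$ and $K_t\ge2$,*
$$\|\nabla J(V^t)\|>\epsilon\qquad\text{for all }t\le c_0\,\mathcal T(\epsilon,D).$$

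The instance does not depend on the schedule. The theorem therefore covers adaptive rules, randomized rules, and rules that know the losses in advance.

The two clients also return the same $A$ in every round. Averaging their factors thus averages their products exactly, and the residual correction of FedEx-LoRA (Singhal et al., 2025) is zero on this instance.

**Proof idea.** The factors split into two rank-one blocks that share only the schedule.

One block is a *clock*. Its gradient exceeds $\epsilon$ until $\sum_t\gamma_t\gtrsim\epsilon^{-2}$.

The other block has a scalar factor $a$. A descent direction of length about $D$ first raises $a^2$ to order $D$. Opposite linear terms in the client losses then force further exponential growth. If the clock expires within $T$ rounds of small steps, then

$$a^2\gtrsim D\exp(c\epsilon^{-4}/T).$$

This block also contains a chain on which client drift keeps the weight gradient at least of order $T^{-1/3}$ for $T$ rounds. Stationarity therefore requires $aT^{-1/3}\lesssim\epsilon$. Comparing the two bounds on $a$ gives $T\gtrsim\mathcal T(\epsilon,D)$.

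The main difficulty is that the weight-space stepsize $\eta a^2$ is unbounded. We build the chain so that small steps advance it very little, moderate steps are undone by the next local step, and large steps erase all progress. Appendix C gives the proof.

**Theorem 4.3 (Rank one).** *For $r=1$, Theorem 4.2 holds with $\mathcal T(\epsilon,D)$ replaced by*

$$\max\left\{D^{3/2}\epsilon^{-3},\ \epsilon^{-4}/\log^2(1/\epsilon)\right\}.$$

This matches Theorem 4.1 for $D\ge\epsilon^{-2/3}$. For smaller $D$ it leaves a gap of at most $O(\log^2(1/\epsilon))$. The proof is in Appendix D.

## 5 The Cost of Imbalance

The following comparison shows which features of the method cause the slowdown.

**Proposition 5.1.** *Suppose Assumptions 3.1–3.4 hold and $\epsilon\le1$. With a suitable constant stepsize, and constants as in Theorem 4.1:*

1. *If $K=1$ or $\zeta=0$, then $O(D\epsilon^{-2})$ rounds suffice.*
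2. *Suppose that whenever the averaged factors have squared norm above $\|V^0\|^2+2\sqrt rD$, the server replaces them by a balanced SVD factorization of their product. Then $O(D^{3/2}\epsilon^{-3})$ rounds suffice for every $K$.*

At constant $D$, client drift with controlled factors costs at most $\epsilon^{-3}$ rounds. The further factor $\epsilon^{-1}/\log(1/\epsilon)$ in Theorem 4.2 is caused by how the weights are represented.

## 6 Conclusion

For rank at least two, we determined the communication complexity of FedAvg(LoRA) as a function of accuracy and sublevel radius. A bounded radius improves $\epsilon^{-6}$ to $\epsilon^{-4}/\log(1/\epsilon)$, and no schedule with $\eta_t\le1$ and $K_t\ge2$ goes further. We have not determined the complexity in fixed dimension, the sharp dependence on $\zeta$, or the exact logarithm at rank one.

## A Technical Preliminaries

Write $\Delta_t=J(V^t)-F_\star$, $R_t=\|V^t\|^2$ and $\Lambda_t=1+\max_i\|\nabla F_i(B^tA^t)\|+4LR_t$. The next lemma is the only result our proofs import, and the lower bounds do not use it.

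**Lemma A.1 (Anonymous, 2027, Lemmas A.1, A.2 and B.1–B.3).** *Under Assumptions 3.1–3.3,*

$$\max_i\|\nabla F_i(B^tA^t)\|\le\sqrt{2L\Delta_t}+\frac{\zeta}{\sqrt{p_{\min}}},\qquad \sum_ip_i\|\nabla J_i(V^t)\|^2\le\|\nabla J(V^t)\|^2+\zeta^2R_t.$$

*If $\gamma=K\eta$ satisfies $\gamma\Lambda_t\le1/8$, then for $0\le e\le K$,*

$$\|V^t_{i,e}-V^t\|\le2\gamma\|\nabla J_i(V^t)\|,\qquad \|\nabla J_i(V^t_{i,e})-\nabla J_i(V^t)\|\le\Lambda_t\|V^t_{i,e}-V^t\|,$$

*and*

$$\Delta_{t+1}\le\Delta_t-\tfrac\gamma4\|\nabla J(V^t)\|^2+2\gamma^3\Lambda_t^2R_t\zeta^2.\tag{1}$$

**Lemma A.2 (Imbalance).** *Let $E(V)=B^\top B-AA^\top$. Then $\|V\|^2\le\sqrt r\,(\|E(V)\|+2\|BA\|)$. Under Assumptions 3.1–3.3, if $\gamma\Lambda_t\le1/8$, then*

$$\|E(V^{t+1})-E(V^t)\|\le6\gamma^2\left(\|\nabla J(V^t)\|^2+\zeta^2R_t\right).$$

*Proof.* The $r\times r$ matrix $B^\top B+AA^\top$ has trace $\|V\|^2$ and squared norm $\|E(V)\|^2+4\|BA\|^2$. This gives the first claim.

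The map $E$ is quadratic, and $\|E(Z)\|\le\|Z\|^2$. Since $B^\top\nabla_BJ_i=(\nabla_AJ_i)A^\top$, the linear terms in a gradient step cancel:

$$E(V-\eta\nabla J_i(V))=E(V)+\eta^2E(\nabla J_i(V)).$$

By Lemma A.1, local gradients have norm at most $\frac54\|\nabla J_i(V^t)\|$. Client $i$ therefore changes $E$ by at most $2\gamma^2\|\nabla J_i(V^t)\|^2$. At aggregation,

$$E(V^{t+1})=\sum_ip_iE(V^t_{i,K})-\sum_ip_iE(V^t_{i,K}-V^{t+1}).$$

The last sum has norm at most $\sum_ip_i\|V^t_{i,K}-V^t\|^2\le4\gamma^2\sum_ip_i\|\nabla J_i(V^t)\|^2$. Add the two contributions and apply Lemma A.1. □

## B Proofs of the Upper Bounds

*Proof of Theorem 4.1.* Set

$$\Delta=\Delta_0+1,\qquad R_*=\sqrt r(2+R_0+24\Delta),\qquad \Lambda_*=1+\sqrt{2L\Delta}+\zeta/\sqrt{p_{\min}}+4L,$$

$$\gamma=c_*\epsilon^2\log(1+w),\qquad T=\lceil4\Delta/(\gamma\epsilon^2)\rceil,\qquad \bar R=R_*D(1+w)^{1/3}.$$

**Step 1: choose $c_*$.** For $c_*\le1$ we have $\gamma\le1$ and $T\gamma\le8\Delta\epsilon^{-2}$. Using $\log(1+w)\le w/\sqrt{1+w}$,

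$$\gamma\bar R^{3/2}\le c_*R_*^{3/2}\epsilon,\qquad T\gamma^2\le8\Delta c_*\log(1+w).$$

A sufficiently small $c_*$ therefore ensures

$$\gamma\Lambda_*\bar R\le\tfrac18,\qquad 2T\gamma^3\Lambda_*^2\bar R^3\zeta^2\le1,\qquad R_*D\,e^{6\sqrt r\zeta^2T\gamma^2}\le\bar R.\tag{2}$$

**Step 2: control the trajectory.** We show by induction that for $0\le k\le T$,

$$\Delta_k+\frac\gamma4\sum_{t<k}\|\nabla J(V^t)\|^2\le\Delta,\qquad R_k\le R_*D(1+6\sqrt r\zeta^2\gamma^2)^k\le\bar R.\tag{3}$$

This holds at $k=0$. If it holds for all $t<k$, then $\Lambda_t\le\Lambda_*\bar R$ for these $t$. Summing (1) and using (2) gives the first claim at $k$. Assumption 3.4 now gives $\|B^kA^k\|\le D$. By Lemma A.2,

$$R_k\le\sqrt r\Big(2D+R_0+24\gamma\Delta+6\zeta^2\gamma^2\sum_{t<k}R_t\Big)\le R_*D+6\sqrt r\zeta^2\gamma^2\sum_{t<k}R_t.$$

Substituting the induction hypothesis and summing the geometric series gives the second claim.

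**Step 3: conclude.** At $k=T$, (3) gives $\min_{t<T}\|\nabla J(V^t)\|^2\le4\Delta/(T\gamma)\le\epsilon^2$. □

*Proof of Proposition 5.1.* In both parts take $\bar R=R_*D$ and $T=\lceil4\Delta/(\gamma\epsilon^2)\rceil$.

If $\zeta=0$, then (2) holds with $\gamma=1/(8\Lambda_*\bar R)$, and the same proof applies. A run with $K=1$ is a run with the single client $F$, for which $\zeta=0$.

For the second part, $\gamma=c\epsilon D^{-3/2}$ satisfies the first two conditions in (2) when $c$ is small. Refactoring preserves $J$. Balanced factors of $X$ have squared norm equal to twice its nuclear norm, which is at most $2\sqrt r\|X\|$. Hence $\Delta_k\le\Delta$ directly implies $R_k\le R_0+2\sqrt rD\le\bar R$, and the induction closes. □

## C Proof of the Matching Lower Bound

In Appendices C and D, the symbols $c$, $C$ and $O(\cdot)$ involve absolute constants only. We write $x_+$ for the coordinatewise positive part.

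### C.1 Hard Instance and Assumption Verification

**Profiles.** Fix the following nonnegative, nondecreasing $C^\infty$ functions, each with compactly supported derivative:

- $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$;
- $\Phi'=1$ on $[-1,5]$ and $\Phi'=0$ on $[6,\infty)$;
- $\Theta=0$ on $(-\infty,6]$ and $\Theta'=1$ on $[7,8]$;
- $q$, defined on $[0,\infty)$, equals $u/2$ on $[0,1]$ and is constant on $[2,\infty)$.

Put $\Psi(u)=\sigma(u-4)$, $\psi(y)=\sigma(|y|-1)$ and $\chi=\sigma^2$. For $\xi\in\mathbb R^d$, with the convention $\Psi(\xi_0)=1$, define

$$f(\xi)=-\sum_{j=1}^d\Psi(\xi_{j-1})\Phi(\xi_j),\qquad W(\xi)=\sum_{j=1}^d\Phi(\xi_j)\chi(\xi_j)\prod_{k>j}(1-\chi(\xi_k)).$$

The function $f$ is a chain. The function $W$ selects its last active coordinate.

**Client objectives.** The absolute constants $\kappa,s,\nu,\rho\in(0,1]$ are fixed below. Given $0<g\le\rho$, let $d=\lfloor\rho^2/g^2\rfloor$. For $x\in\mathbb R^d$ and $y\in\mathbb R$, put $\xi=x/g$ and $G=G_1+G_2+G_3$, where

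$$\begin{aligned}
G_1(x,y)&=\nu\sqrt{1+\|x\|^2+y^2},\\
G_2(x,y)&=s^2\psi(y)\,|y|\,q\!\left(\frac{\|x_+\|^2}{s^2y^2}\right)\qquad(\text{zero for }|y|\le1),\\
G_3(x,y)&=\kappa g^2(1-\psi(y))\Big[f(\xi)+\sum_j\Theta(\xi_j)+4\sigma(|y|/g)W(\xi)\Big].
\end{aligned}$$

Here $G_1$ confines the weights, $G_2$ resets the chain after a large step, and $G_3$ contains the chain and its drift barrier.

For $D_1\ge1$, define $I$ by $I(0)=0$ and

$$I'(v)=-\frac{\nu}{\sqrt{D_1(1+v_+)}}\quad(v\le D_1),\qquad I'(v)=\frac{\nu}{D_1}\quad(v\ge2D_1),$$

with $I'$ interpolated linearly in between.

The clock is $H(x')=(2\epsilon)^2f(x'/2\epsilon)$ in $d'=\lfloor(4(6+2C_1)\epsilon)^{-2}\rfloor$ variables. The absolute constant $C_1$ is defined after (4).

Let $(y,v,x)$ be the first $d+2$ entries of column 1 of $X$. Let $x'$ be the entries of column 2 in the next $d'$ rows. Let $X_\perp$ consist of all entries other than $(y,v,x)$, including $x'$. Define

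$$F(X)=G(x,y)+I(v)+H(x')+\int_0^{\|X_\perp\|}\psi(u)\,du,\qquad F_\pm(X)=F(X)\mp\frac y{10}.$$

**Lemma C.1 (Regularity).** *Uniformly in the parameters, $F_\pm$ are $C$-smooth, $\|\nabla G_2\|\le Cs$, $\|\nabla G_3\|\le C\rho$, $F(0)\le\nu$, and*

$$F(X)\ge\nu\|X\|/D_1-C.$$

*Proof.* **The selector.** Write $\chi_j=\chi(\xi_j)$ and similarly $\Phi_j$. Let $W_j$ denote $W$ formed from the first $j$ coordinates, with $W_0=0$. The recursion $W_j=(1-\chi_j)W_{j-1}+\chi_j\Phi_j$ shows that every $W_j$ is $O(1)$, and

$$\partial_jW=\big[\chi'_j(\Phi_j-W_{j-1})+\chi_j\Phi'_j\big]\prod_{k>j}(1-\chi_k).$$

Since $|\chi'|\le C\sqrt\chi$, for $i<j$ we have

$$(\partial_jW)^2\le C\chi_j\prod_{k>j}(1-\chi_k),\qquad(\partial_i\partial_jW)^2\le C\chi_i\chi_j\prod_{k>i,\,k\ne j}(1-\chi_k).$$

Consider independent trials with success probabilities $\chi_k$. The first product is the probability that $j$ is the last success. The second is the probability that $i,j$ are the last two successes. Each family sums to at most one. Also $\partial_j^2W=O(1)$, so $W$, $\nabla W$ and $\nabla^2W$ are bounded independently of $d$.

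**The chains.** The function $f+\sum_j\Theta(\xi_j)$ has value $O(d)$, gradient $O(\sqrt d)$ and a tridiagonal Hessian with bounded entries. A $y$-derivative of $\sigma(|y|/g)$ costs a factor $1/g$, but it multiplies only $W$ or $\nabla W$. Since $g\le g\sqrt d\le\rho$, we get $\|\nabla G_3\|\le C\rho$ and $|G_3|+\|\nabla^2G_3\|\le C$. Likewise $|H|+\|\nabla^2H\|\le C$.

**The reset term.** For $y\ge1$, write $G_2=s^2\psi(y)\,y\,Q(u)$ with $u=x/(sy)$ and $Q(u)=q(\|u_+\|^2)$. The derivatives of $Q$ involve only the positive coordinates, and they vanish when $\|u_+\|^2\ge2$. Thus $Q$, $\nabla Q$, $\nabla^2Q$ and their contractions with $u$ are bounded.

It follows that $s^2yQ(u)$ has gradient $O(s)$ and Hessian $O(1/y)$ on each orthant, and that its gradient is continuous. On $1\le y\le2$ its value is $O(s^2)$, so multiplication by $\psi$ preserves these bounds. Negative $y$ is symmetric.

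**The remaining terms.** These are $C$-smooth by inspection. Integrating $I'$ gives $I(v)\ge\nu|v|/D_1-5\nu$. Also $G_1\ge\nu\|(x,y)\|$ and $G_2\ge0$, and the integral term is at least $\|X_\perp\|-2$. This proves the growth bound. Finally, $G_3$ and $H$ are nonpositive at the origin, so $F(0)\le\nu$. □

**Chain forces.** We have $-\partial_{x_j}G_3=\kappa g(1-\psi(y))h_j$, where

$$h_j=\Psi(\xi_{j-1})\Phi'(\xi_j)+\Psi'(\xi_j)\Phi(\xi_{j+1})-\Theta'(\xi_j)-4\sigma(|y|/g)\,\partial_jW.\tag{4}$$

The second term is absent for $j=d$. Let $C_1\ge1$ bound the sum of the absolute values of the four terms. The definitions give:

- **(H1)** If $\xi_j\le4$ and $\xi_k\le0$ for all $k>j$, then $h_k=0$ for all $k>j$.
- **(H2)** If in addition $\xi_j\ge1$, then $\partial_jW=1$ and $h_j\le1-4\sigma(|y|/g)$.
- **(H3)** If $\xi_j\in[7,8]$, then $h_j=-1$.
- **(H4)** If $y=0$ and $k$ is the first index with $\xi_k<5$, then $h_k\ge\Phi'(\xi_k)\ge0$.

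**Constants and initialization.** Make the following choices in order:

1. $\kappa=1/(160(C_1+1))$.
2. $s$ small enough that $\|\nabla G_2\|\le10^{-4}$.
3. $\nu=\min\{\kappa/10,\ s/40,\ 10^{-4}\}$.
4. $\rho\le s/8$ small enough that $\|\nabla G_3\|\le\nu/4$.

Then

$$\|\nabla(G+I)\|\le10^{-3},\qquad\langle x,\nabla_xG\rangle\ge0\ \text{ whenever }\|x\|\ge1.\tag{5}$$

For the second claim, $G_1$ and $G_2$ contribute nonnegatively, and $G_3$ vanishes for $|y|\ge2$. For $|y|<2$, the contribution of $G_1$ is at least $\nu\|x\|/\sqrt6$, which exceeds $\nu\|x\|/4$.

Let $\bar a^2=200/\kappa$ and $B^0=0$. Let $A^0$ be rectangular diagonal with entries $\bar a,1,r^{-1/2},\dots,r^{-1/2}$. Assumptions 3.1–3.3 hold with absolute constants and $\zeta=1/10$. By Lemma C.1, Assumption 3.4 holds when $D_1=c_1D$ for a small enough absolute constant $c_1$.

### C.2 Exact Local and Server Dynamics

The factors keep the following form. The matrix $A$ is diagonal, with first entries $a,a'$. Column 1 of $B$ is $\pi=(z,\beta,b)$ on the first $d+2$ rows. Column 2 is $b'$ on the next $d'$ rows, and all other entries vanish. Thus

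$$(y,v,x)=a\pi,\qquad x'=a'b'.$$

At such a point $\nabla F_\pm$ is supported on $(y,v,x,x')$. The form is therefore preserved, and the blocks $(a,\pi)$ and $(a',b')$ evolve independently.

Since $F$ is even in $y$, the two clients' iterates differ only in the sign of $z$. Aggregation sets $z$ to zero and changes nothing else. We follow client $+$ and concatenate its local iterates across rounds. The *time* of an iterate is the sum of all preceding local stepsizes.

Within a round, write $\eta,K$ for $\eta_t,K_t$, and set

$$\Gamma_e=\nabla(G+I)(a_e\pi_e)-(\tfrac1{10},0,0),\qquad\lambda_e=\frac{a_{e+1}}{a_e},\qquad\delta_e=a_e^2-\beta_e^2-\|b_e\|^2.$$

The updates are

$$\pi_{e+1}=\pi_e-\eta a_e\Gamma_e,\qquad a_{e+1}=a_e-\eta\langle\pi_e,\Gamma_e\rangle.$$

**Lemma C.2 (Every round increases the imbalance).** *In every round, $\delta_0\ge\bar a^2$, $a_e>0$, and*

$$\|\pi_e\|\le\sqrt3\,a_e,\qquad1-0.002\eta\le\lambda_e\le1+\eta/5,\qquad z_{e+1}-z_e\ge0.099\,\eta a_e.\tag{6}$$

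*Moreover, $\delta_e\le\delta_0+4z_e^2$ for all $e$, and $\delta_e\ge\delta_0+z_e^2/3$ for $e\ge2$.*

*Proof.* Suppose the round starts with $z_0=0$, $a_0>0$ and $\delta_0\ge\bar a^2$, as the first round does. By (5), $\|\Gamma_e\|\le0.101$. If $z_e\ge0$ and $\|\pi_e\|\le\sqrt3a_e$, the other two bounds in (6) follow from the updates. It remains to propagate the bound on $\|\pi_e\|$.

It holds at $e=0$. At $e=1$, $\|\pi_1\|\le1.101a_0\le\sqrt3a_1$. For later steps we use

$$a_{e+1}^2-\|\pi_{e+1}\|^2=a_e^2-\|\pi_e\|^2+\eta^2\langle\pi_e,\Gamma_e\rangle^2-\eta^2a_e^2\|\Gamma_e\|^2.\tag{7}$$

Let $e\ge2$, assume (6) at all earlier steps, and put $S_e=\sum_{k<e}\eta^2a_k^2$. Consecutive ratios lie in $[0.998,1.2]$, so $2a_ka_{k+1}\ge0.98(a_k^2+a_{k+1}^2)$. Keeping the adjacent cross terms in the square gives

$$z_e^2\ge0.099^2\Big(\sum_{k<e}\eta a_k\Big)^2\ge1.98\cdot0.099^2S_e\ge\tfrac32\cdot0.101^2S_e.$$

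Summing (7) yields $a_e^2-\|\pi_e\|^2\ge\delta_0-\frac23z_e^2$. This is the claimed lower bound on $\delta_e$. Since $z_e^2\le\|\pi_e\|^2$, it also gives $\|\pi_e\|^2\le3a_e^2$.

For every $e$ we have $z_e^2\ge0.099^2S_e$. Hence (7) gives $\delta_e\le\delta_0+z_e^2+2(0.101)^2S_e\le\delta_0+4z_e^2$. Because $K\ge2$, the next round starts with imbalance $\delta_K\ge\bar a^2$. □

### C.3 Growth of the Factors

At any local iterate define

$$\Omega=1+\sum_{\text{earlier rounds}}z_K^2+z_e^2.$$

This quantity is nondecreasing and is unchanged by aggregation. Let $\Omega_t$ be its value at $V^t$. By (6),

$$\Omega_{t+1}-\Omega_t=z_K^2\ge c\,\gamma_t^2\min_ea_e^2.\tag{8}$$

**Lemma C.3 (Size of $a$).** *Let $C_2=\bar a^2+109$.*

1. *At every local iterate, $\max\{100/\kappa,\ \Omega/9\}\le a^2\le\beta^2+C_2\Omega$.*
2. *If $D_1\ge1+C_2$, then $a^2\ge c(\Omega+D_1)$ at every iterate of time at least $D_1/\nu$.*

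*Proof.* **Part 1.** Lemma C.2 gives $a_e^2\ge\delta_0/2$, where for $e=1$ we use $\lambda_0\ge0.998$. In round $t$ it also gives $\delta_0\ge\bar a^2+(\Omega_t-1)/3$. Together with $z_e^2\le3a_e^2$, these prove the lower bounds.

For the upper bound, $\delta_e\le\bar a^2+4\Omega$. Let $b^{\rm new}$ be the result of one step. If $\|b\|\ge1$, then $\|x\|\ge1$, and (5) gives $\|b^{\rm new}\|^2\le\|b\|^2+\eta^2a^2$. If $\|b\|<1$, then $\|b^{\rm new}\|^2\le2+\eta^2a^2$. Summing over all preceding steps and using $S_e\le103z_e^2$ in each round,

$$\|b\|^2\le2+\sum\eta^2a^2\le2+103\,\Omega.$$

Now use $a^2=\beta^2+\delta+\|b\|^2$.

**Part 2.** If $\Omega\ge D_1$, Part 1 suffices. Otherwise $a^2\le\beta^2+C_2D_1$ at this and all earlier iterates. Put $\beta_*=\sqrt{D_1/(1+C_2)}$. There are two cases for each earlier step.

- If $0\le\beta\le\beta_*$, then $v=a\beta\le D_1$. Also $1+v\le4a^2$ by (6). The step therefore increases $\beta$ by at least $\eta\nu/(2\sqrt{D_1})$.
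- If $\beta>\beta_*$, then $a\le(1+C_2)\beta$. Since $I'\le\nu/D_1$, the next value is at least $\beta/2$.

By induction, at time $\tau$ we have $\beta\ge\min\{\beta_*/2,\ \nu\tau/(2\sqrt{D_1})\}$. For $\tau\ge D_1/\nu$, this gives $a^2\ge\beta^2/3\ge\beta_*^2/12\ge c(\Omega+D_1)$. □

### C.4 The Clock

**Lemma C.4.** *A server iterate of time less than $\tau_*:=d'/C_1$ is not $\epsilon$-stationary. For small $\epsilon$, $\tau_*\ge c\epsilon^{-2}$.*

*Proof.* Put $g'=2\epsilon$, $\xi'=x'/g'$ and $h'_j=-\partial_jf(\xi')\in[0,C_1]$. We claim that

$$a'\ge1,\qquad a'^2-\|b'\|^2\le1,\qquad0\le b'_j\le(6+2C_1)g'.$$

These bounds imply $\|b'\|\le1/2$, $a'\le2$ and $\|x'\|\le1$. The integral term in $F$ is then inactive, and one step is

$$b'_j\leftarrow b'_j+\eta a'g'h'_j,\qquad a'\leftarrow a'+\eta g'\sum_jb'_jh'_j.$$

No variable decreases. If $b'_j\ge6g'$, then $\xi'_j\ge6$ and $h'_j=0$. Otherwise $b'_j$ increases by at most $2C_1g'\eta$. Finally, the analogue of (7) shows that $a'^2-\|b'\|^2$ does not increase, because $\|b'\|\le a'$. This proves the claim by induction.

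Coordinate $j+1$ is zero up to and including the first iterate with $b'_j>2g'$, since before then $\xi'_j\le4$. Moving a coordinate from zero past $2g'$ takes time at least $1/C_1$. Before time $\tau_*$ we therefore have $\xi'_{d'}\le4$.

Let $k$ be the first index with $\xi'_k<5$. Then $h'_k\ge1$, so $|\partial J/\partial b'_k|\ge a'g'>\epsilon$. □

### C.5 Per-Round Progress Along the Chain

Let $u_e=\eta a_e^2$ be the weight-space stepsize. Then

$$(y,v,x)_{e+1}=\lambda_e\big[(y,v,x)_e-u_e\Gamma_e\big].$$

Evenness gives $\partial_yG(x,0)=0$, so $y_1=\lambda_0u_0/10$. By (6), $\eta y_e\le\sqrt3u_e$. Hence

$$y_{e+1}\ge(1-0.002\eta)(y_e+0.099u_e)\ge y_e+u_e/20.\tag{9}$$

For $e\ge1$ we also have $y_e\ge0.099\,\eta a_{e-1}a_e\ge u_e/20$. Together with (9), this gives

$$u_e\le20y_e,\qquad\sum_{k\le e}u_k\le40y_e\qquad(e\ge1).\tag{10}$$

Write $u_e\nabla_xG_1=\theta_ex_e$, where $\theta_e=\nu u_e/\sqrt{1+\|x_e\|^2+y_e^2}$. By (10), $\theta_e\in[0,1]$ for $e\ge1$.

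Call a round *long* if $u_0\ge40$ and *short* otherwise. In a short round $\theta_0\le1$ as well. Whenever all $\xi_k\le8$, we have $\|x_+\|\le8\rho\le s$.

**Lemma C.5 (Long rounds reset the chain).** *A long round that starts with all $\xi_k\le8$ ends with all $\xi_k\le0$.*

*Proof.* We have $y_1>2$, so by (9) the term $G_3$ is inactive after the first step. Since $\|\nabla_xG(x_0,0)\|\le2\nu$,

$$\|(x_1)_+\|\le\lambda_0(s+2\nu u_0)\le s\lambda_0u_0/10=sy_1.$$

Thus $\nabla_xG_2(x_1,y_1)=(x_1)_+/y_1$. Using $u_1/y_1=10\lambda_0>1$, we obtain

$$x_2=\lambda_1\big[(1-\theta_1)x_1-10\lambda_0(x_1)_+\big]\le0$$

coordinatewise. Each later step multiplies $x$ by $\lambda_e(1-\theta_e)\ge0$. □

For a short round, let $U$ be the sum of $u_e$ over the steps $e<K$ with $y_e<2$. By (9) and (10), $U\le80$.

**Lemma C.6 (Short rounds make little progress).** *Consider a short round that starts with all $\xi_k\le8$.*

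1. *It ends with all $\xi_k\le8$.*

*Suppose also that initially $\xi_j\le3$ and $\xi_k\le0$ for all $k>j$.*

2. *At the end, $\xi_k\le0$ for all $k>j$, and $(\xi_j)_+$ has increased by at most $U/160\le1/2$.*
3. *The final value of $\xi_j$ is at most $\max\{\xi_j^{\rm start},2\}+g$.*

*Proof.* **Step 1: a one-step inequality.** Put

$$\mu_e=\kappa u_e(1-\psi(y_e)),\qquad\omega_e=u_e\psi(y_e)/y_e,$$

with $\omega_e=0$ when $y_e\le1$. We claim that if all coordinates are at most $8$ at step $e$, then for each $k$,

$$\xi_{e+1,k}\le\max\Big\{0,\ (1-\tfrac12\omega_e)(\xi_{e,k})_++\mu_e\big(h_k+\tfrac12\big)\Big\}.\tag{11}$$

Drop the indices. Since $\|x_+\|\le s$, we have $u\nabla_xG_2=\omega x_+$. Therefore

$$\xi^{\rm new}=\lambda\big[(1-\theta)\xi-\omega\xi_++\mu h\big]\le\lambda Y,\qquad Y:=(1-\omega)\xi_++\mu h.$$

If $Y\le0$, the claim follows. Otherwise (6) gives $\lambda Y\le Y+\frac\eta5(\xi_++C_1\mu)$. From $y\le\sqrt3a^2$ and $a^2\ge100/\kappa$,

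$$\eta=\psi\frac u{a^2}+(1-\psi)\frac u{a^2}\le\sqrt3\,\omega+\frac\mu{100}.$$

If $\mu>0$, then $u\le80$, so $\eta\le0.8\kappa$ and $\eta C_1\le1/200$. As $\xi_+\le8$, we conclude that $\frac\eta5(\xi_++C_1\mu)\le\frac12\omega\xi_++\frac12\mu$. This proves (11).

**Step 2: Parts 1 and 2.** By (11), a step raises the positive part of any coordinate by at most $(C_1+1)\mu_e$. These quantities sum to at most $U/160\le1/2$. By (H3), a coordinate in $[7,8]$ does not increase. Induction on $e$ therefore keeps all coordinates at most $8$, so (11) applies throughout the round.

Under the additional hypothesis, $\xi_j$ stays at most $3.5$. By (H1) and (11), the later coordinates stay nonpositive.

**Step 3: Part 3.** If $\xi_{e,j}<1$ for some $e$, the final value is at most $3/2$. Otherwise $\xi_{e,j}\in[1,3.5]$ throughout, and (H2) and (11) give

$$\xi_{e+1,j}-\xi_{e,j}\le\begin{cases}\frac32\kappa u_e,&y_e<g,\\[2pt]-\frac12\omega_e-\frac52\mu_e,&y_e\ge g.\end{cases}$$

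Suppose $y_1<g$. By (10), the steps with $y_e<g$ have total $u_e$ at most $40g$. The total increase is then at most $60\kappa g\le g$.

Suppose instead that $y_1\ge g$. Only step $0$ can increase the coordinate. Step $1$ exists because $K\ge2$. Since $y_1=\lambda_0u_0/10<5$ and $\kappa\le1/25$, it decreases the coordinate by at least

$$u_1\Big(\frac{\psi(y_1)}{10}+\frac52\kappa(1-\psi(y_1))\Big)\ge\frac52\kappa\lambda_0^2u_0\ge\frac32\kappa u_0.$$

Thus there is no net increase. □

**Lemma C.7 (Gradient of an unfinished chain).** *If some $\xi_k<5$ at a server iterate, then $\|\nabla J\|\ge a\nu g/2$.*

*Proof.* We have $\nabla_bJ=a\nabla_xG(x,0)$. If $\|x\|\ge1$, then $\|\nabla_xG\|\ge\nu/\sqrt2-\nu/4\ge\nu g/2$.

Otherwise let $k$ be the first index with $\xi_k<5$. By (H4),

$$-\partial_{x_k}G(x,0)\ge\kappa g\,\Phi'(\xi_k)-\frac{\nu g\,\xi_k}{\sqrt{1+\|x\|^2}}.$$

For $\xi_k\ge-1$, this is at least $(\kappa-5\nu)g\ge\nu g$. For $\xi_k<-1$, it is at least $\nu g/\sqrt2$. □

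**Lemma C.8 (Duration of the chain).** *At every server iterate with $t\le\rho^2/(4g^3)$, we have $\|\nabla J(V^t)\|\ge a\nu g/2$.*

*Proof.* Let $M=\lfloor1/g\rfloor$. Initially $\xi=0$, so Lemmas C.5 and C.6 keep all server coordinates at most $8$. The same lemmas give, by induction, that at round $(j-1)M+i$ with $1\le j\le d$ and $0\le i\le M$,

$$\xi_j\le2+ig\le3,\qquad\xi_k\le0\quad(k>j).$$

In particular $\xi_d\le3$ for all $t\le dM$, and $dM\ge\rho^2/(4g^3)$. Apply Lemma C.7. □

### C.6 Communication-Round Lower Bound

*Proof of Theorem 4.2.* Recall that $D_1=c_1D\le c_1\epsilon^{-2}$. Choose $c_1$ small enough that Assumption 3.4 holds and that $D_1/\nu+1\le\tau_*/4$ for small $\epsilon$. Let $D_0=(1+C_2)/c_1$. Set

$$T=c_0\,\mathcal T(\epsilon,D),\qquad g=\big(\rho^2/(4T)\big)^{1/3}.$$

Since $\epsilon^2\le w\le\epsilon^{-1}$, we have $c_0\epsilon^{-3}\le T\le2c_0\epsilon^{-6}$. We choose $c_0$ below, and then choose $\epsilon_0$ small enough that $g\le\rho$. The dimension is $d+d'+2=O(\epsilon^{-4})$, with rows added if necessary so that $m\ge r$. None of the constants $c,C$ below depends on $c_0$.

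Suppose that $V^t$ is $\epsilon$-stationary for some $t\le T$. By Lemmas C.4 and C.8, its scalar factor $a$ satisfies

$$\sum_{k<t}\gamma_k\ge\tau_*,\qquad a^2\le C\epsilon^2T^{2/3}.\tag{12}$$

**Case 1: the rounds with $\gamma_k\ge1$ have total time at least $\tau_*/2$.** By (8) and Lemma C.3,

$$a^2\ge\Omega_t/9\ge c\sum_{k<t}\gamma_k^2\ge c\epsilon^{-2}.$$

But (12) gives $a^2\le Cc_0^{2/3}\epsilon^{-2}$. This is a contradiction for small $c_0$.

**Case 2: the rounds with $\gamma_k<1$ have total time at least $\tau_*/2$.** Those that start before time $D_1/\nu$ contribute at most $D_1/\nu+1\le\tau_*/4$. Let $\mathcal S$ be the set of remaining ones. By Cauchy–Schwarz,

$$\sum_{k\in\mathcal S}\gamma_k^2\ge\frac{\tau_*^2}{16T}\ge\frac c{c_0}\log(1+w).$$

For $k\in\mathcal S$, (8) and Lemma C.3(2) show that round $k$ multiplies $\Omega+D_1$ by at least $1+c\gamma_k^2$. Since $\gamma_k<1$, this factor is at least $e^{c'\gamma_k^2}$ for an absolute $c'>0$. No round decreases $\Omega$. Applying Lemma C.3(2) at $V^t$,

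$$a^2\ge cD(1+w)^{c/c_0}.$$

On the other hand, (12) and $\log(1+w)\ge w/(1+w)$ give

$$a^2\le CD\left(\frac{c_0w}{\log(1+w)}\right)^{2/3}\le Cc_0^{2/3}D(1+w)^{2/3}.$$

These bounds are incompatible for a sufficiently small absolute constant $c_0$. □

## D Proof of the Rank-One Lower Bound

*Proof of Theorem 4.3.* We give one instance for each term in the maximum. Both omit the clock and start from $B^0=0$, $A^0=(\bar a,0,\dots,0)$.

**The term $D^{3/2}\epsilon^{-3}$.** Keep the rest of the construction, with $c_1<\nu^2/4$. Set $T=c_0D^{3/2}\epsilon^{-3}$ and $g=(\rho^2/(4T))^{1/3}$. At a server iterate with $v\le D_1$,

$$\left|\frac{\partial J}{\partial\beta}\right|=\frac{a\nu}{\sqrt{D_1(1+v_+)}}\ge\frac{\nu}{2\sqrt{D_1}}>\epsilon.$$

Server iterates satisfy $|\beta|\le a$, so stationarity forces $a^2\ge v>c_1D$. For $t\le T$, Lemma C.8 also forces $a^2\le C\epsilon^2T^{2/3}=Cc_0^{2/3}D$. These are incompatible for small $c_0$.

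**The term $\epsilon^{-4}/\log^2(1/\epsilon)$.** Omit $I$ and treat $v$ as an entry of $X_\perp$, so that $\beta=0$ throughout. For an integer $T\ge2$, use $d=T$ chain coordinates with decreasing scales

$$\ell=\sum_{j\le T}\frac1j,\qquad g_j=\frac{\rho}{\sqrt{j\ell}},\qquad\xi_j=\frac{x_j}{g_j}.$$

Replace $G_3$ by

$$\kappa(1-\psi(y))\sum_jg_j^2\big[\Theta(\xi_j)-\Psi(\xi_{j-1})\Phi(\xi_j)\big].$$

Now $-\partial_{x_j}G_3=\kappa g_j(1-\psi)h_j$. Here $h_j$ is given by (4) without its last term and with its second term multiplied by $(g_{j+1}/g_j)^2\le1$. Properties (H1), (H3) and (H4) still hold.

Since $\sum_jg_j^2=\rho^2$ and the scales decrease, we again have $\|\nabla G_3\|\le C\rho$ and $|G_3|+\|\nabla^2G_3\|\le C$. Choose $\rho$ as before. The sublevel radius is now an absolute constant, which we may assume is at most $D_0$. The bound $\|x_+\|\le8\rho$ still holds when all $\xi_j\le8$.

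The proofs of Lemmas C.2, C.3(1), C.5 and C.6(1)–(2) therefore apply unchanged. The proof of Lemma C.7 gives $\|\nabla J\|\ge a\nu g_j/2$ whenever $\xi_j<5$, because the first such index has scale at least $g_j$.

Let $U_k$ be the quantity $U$ of round $k$ if that round is short, and zero if it is long. For $t\le T$, set

$$Y_t=\frac1{160}\sum_{k<t}U_k\le\frac t2,\qquad j_t=\lfloor Y_t\rfloor+1\le T.$$

We claim that at $V^t$,

$$\xi_{j_t}\le Y_t-\lfloor Y_t\rfloor,\qquad\xi_k\le0\quad(k>j_t).$$

This follows by induction from Lemmas C.5 and C.6(2). When $j_t$ increases, it increases by one, and the new coordinate is still nonpositive. Lemma C.3(1) now gives

$$\|\nabla J(V^t)\|^4\ge\frac{c\,\Omega_t^2}{j_t^2\ell^2}.\tag{13}$$

Since $\beta=0$, the last local iterate of round $k$ satisfies $a_K^2\le C_2\Omega_{k+1}$. By (9), $y_K\ge U_k/20$. Therefore

$$\Omega_{k+1}^2-\Omega_k^2\ge z_K^2\,\Omega_{k+1}\ge y_K^2/C_2\ge cU_k^2.$$

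Summing and applying Cauchy–Schwarz gives $\Omega_t^2\ge1+cY_t^2/T\ge cj_t^2/T$. Substituting into (13),

$$\|\nabla J(V^t)\|^4\ge\frac{c}{T\ell^2}\qquad\text{for all }t\le T.$$

Taking $T=\lceil c_0\epsilon^{-4}/\log^2(1/\epsilon)\rceil$, with $c_0$ and then $\epsilon_0$ sufficiently small, makes the right-hand side exceed $\epsilon^4$. □
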